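# Recovering the network behind edge nominations

Claude

*Autonomous unpublished manuscript*

## Abstract

When nodes are asked to name their contacts, each respondent distorts the strengths of their ties in a different way. We study the nomination model of Li, Levina and Zhu, with the block model replaced by an unknown symmetric Lipschitz kernel on a compact connected latent space. Every node has its own unknown increasing nomination function, with slopes bounded above and below, and different pairs of nodes are conditionally independent. We give a necessary and sufficient condition for the ties in a given range of strengths to be identifiable up to one common increasing transformation. If positions are well spread and are separated by the kernel, and the degree scale $D$ grows faster than $\log n$, a polynomial-time estimator is consistent whenever this condition holds. For generic smooth kernels on closed manifolds of dimension $d\ge2$, the condition holds on every compact range of strengths lying strictly inside every node's range. The entrywise error there is of order $(\log n/D)^{1/2}+(\log n/(nD))^{1/(2d+2)}$. A lower bound on the sphere shows that this rate is minimax over Lipschitz kernels, even when nominations are undistorted. We also show that the latent distance model on a ball is identifiable exactly when $d\ge2$.

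## 1 Introduction

Much of what is known about social networks comes from surveys in which people name their friends, advisers or collaborators. The result reflects both the relationships and the habits of those who report them. Some respondents name every acquaintance and others only their closest friends. Survey methodologists know this as the problem of interpersonal comparability, and address it with extra questions such as anchoring vignettes (King et al., 2004). In network analysis it is usually handled by a parametric model of reporting errors (Butts, 2003; Newman, 2018; Steele et al., 2026).

Li, Levina and Zhu (2020) proposed a much more general description, in which node $i$ passes its connection probabilities through its own function $F_i$. They showed that communities can still be found, because the columns of the probability matrix keep their block structure. To estimate the connection strengths themselves, they assumed a power form for $F_i$ and normalized all within-community strengths to one. Structures other than communities were left for future work. A basic question remains: without a parametric form for the $n$ nomination functions, can we learn which ties in the underlying network are stronger than which?

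Existing methods address other versions of this question. Graphon estimation targets the probabilities of the edges that are observed (Gao, Lu and Zhou, 2015; Klopp, Tsybakov and Verzelen, 2017; Zhang, Levina and Zhu, 2017). Ganti, Balzano and Willett (2015) allow one unknown link, shared by all entries of a low-rank matrix. Koyejo, Acharyya and Ghosh (2013) allow a link for each row, with the aim of ranking entries within rows. Pilliat, Carpentier and Verzelen (2023) obtain optimal rates when all rows share one ordering. Ordinal embedding recovers a configuration from comparisons, assuming that they come from Euclidean distances (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017). To our knowledge, no earlier result compares ties across respondents when both the network model and the nomination functions are nonparametric.

We show that symmetry can make this possible. If the strength of a tie is the same from both ends, then it is measured on two personal scales, and it links those scales at one point. Whether these links suffice is a geometric question. We answer it with an exact condition (Proposition 1), and give an estimator that is consistent whenever the condition and our sampling assumptions hold (Theorem 1).

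For generic smooth kernels in dimension two or more, a bounded number of links is enough at strengths that all nodes experience (Theorem 3). At these strengths the $n$ unknown functions, assumed to have slopes bounded above and below, cost nothing in the minimax rate (Corollary 1 and Theorem 4). In sparse networks the underlying ties are then recovered at rate $(\log n/D)^{1/2}$. The probabilities of the observed nominations cannot be estimated faster than $(\log n/D)^{1/3}$.

Several ingredients come from earlier work. Locating nodes by the nominations they receive is the idea of Li, Levina and Zhu (2020). Our local averaging follows Zhang, Levina and Zhu (2017), and reference clusters were used to reconstruct geometric graphs by Huang, Jiradilok and Mossel (2024). Baron and Darling (2019) studied the order on pairs generated by noiseless individual rankings. Our construction of equivalent kernels resembles that of Lyapunov functions from chain distances (Fathi and Pageault, 2015).

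Section 2 presents the model, the identifiability condition and the algorithms. Section 3 contains the error bounds and their optimality, and Section 4 works out two standard models. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Latent space models for networks with edge nominations

### 2.1 A nomination framework based on a symmetric kernel

Let $(\mathcal X,\delta)$ be a compact connected metric space, and let node $i$ have an unobserved position $x_i\in\mathcal X$. The underlying network is described by a symmetric kernel $W$, and $W_{ij}=W(x_i,x_j)$ is the strength of the tie between $i$ and $j$. We observe a directed adjacency matrix $\tilde A$ with zero diagonal. Given the positions, the dyads $(\tilde A_{ij},\tilde A_{ji})$, $i<j$, are independent, and

$$\mathbb P(\tilde A_{ij}=1)=\tilde P_{ij}=\rho F_i(W_{ij}),\qquad i\ne j. \tag{1}$$

Here $0<\rho\le1$, and $F_i(W_{ij})\in[0,1]$ for all $i,j$. We call $D=n\rho$ the degree scale. The two entries of a dyad may be dependent in any way.

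Throughout, for a constant $L\ge1$, we assume

$$|W(x,y)-W(x,y')|\le L\,\delta(y,y'), \tag{2}$$

$$(t-s)/L\le F_i(t)-F_i(s)\le L(t-s)\qquad\text{for all real }s\le t. \tag{3}$$

The functions $F_i$ are otherwise arbitrary. They may depend on the positions, and nearby nodes may have unrelated functions.

Suppose a tie exists with probability $\rho W_{ij}$ and is reported with probability $f_i(W_{ij})$. Then $F_i(w)=wf_i(w)$, as in Li, Levina and Zhu (2020). Their power functions $\theta_iw^{\lambda_i}$, extended linearly outside the range of $W$, satisfy (3) when $W$, $\theta_i$ and $\lambda_i$ lie in compact subsets of $(0,\infty)$. Unlike them, we require the strengths to be symmetric. Without some link between rows, each $F_i$ could be absorbed into row $i$ and no comparison across respondents would be possible.

### 2.2 Identifiability of the underlying network

A common increasing transformation of $W$ can be absorbed into the $F_i$, so we aim to recover the order of the strengths. A *tie* is an unordered pair $e=\{x,y\}$ of points of $\mathcal X$, possibly equal. A *band* is a compact interval $I$ contained in the range of $W$. It may be the whole range.

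Call a symmetric kernel $W'$ *equivalent* to $W$ if $W'(x,y)=h_x(W(x,y))$, where all the functions $h_x$ satisfy (3) with some common constant. The models $(W,F_i)$ and $(W',F_i\circ h_{x_i}^{-1})$ then generate the same data. We say that $W$ is *identifiable on $I$* if, for every equivalent $W'$,

$$W(e)\le W(e')\iff W'(e)\le W'(e')\qquad\text{whenever }W(e),W(e')\in I .$$

Two ties are *adjacent* if they share an endpoint, so that one respondent can compare them. A *chain* is a sequence $e_0,\dots,e_\ell$, with $\ell\ge1$, in which consecutive ties are adjacent. For $\varepsilon\ge0$, define

$$c_\varepsilon(e,e')=\inf_{\text{chains from }e\text{ to }e'}\ \sum_{k=1}^{\ell}\big(|W(e_k)-W(e_{k-1})|+\varepsilon\big),\qquad
\omega_I(\varepsilon)=\sup_{W(e)=W(e')\in I}c_\varepsilon(e,e').$$

The first term in the sum charges for moving along an unknown personal scale. The second charges for the statistical error of one comparison. Note that $\omega_I(\varepsilon)\ge\varepsilon$.

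**Proposition 1.** For a symmetric kernel satisfying (2) and a band $I$, the following are equivalent:

1. $W$ is identifiable on $I$.
2. $\omega_I(0)=0$.
3. $\omega_I(\varepsilon)\to0$ as $\varepsilon\to0$.

If they fail, there are two ties with strength in $I$ that two kernels equivalent to $W$ order strictly and in opposite ways.

Thus identifiability means that equally strong ties can be joined by chains along which the strength hardly varies.

### 2.3 Estimation of the underlying network

A single row of $\tilde A$ is too noisy to give accurate comparisons. We therefore pool the rows of nodes with nearly the same position. These nodes have different nomination functions, but an average of functions satisfying (3) again satisfies (3). To find such nodes, we count the nominations they receive from reference groups formed by a spectral step.

**Algorithm 1 (Pooled nomination scores).** Given $\tilde A$, $\rho$ and integers $q,m_1,m_2$:

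1. Fix disjoint node sets $U_1,U_2,V_1,V_2$, each of size $n'=\lfloor n/4\rfloor$.
2. For each $U\in\{U_1,U_2\}$, compute the rank-$q$ truncated SVD of $\tilde A_{UU}/\rho$. For $u\in U$, let $S_u\subset U$ consist of the $m_1$ nodes whose columns in this approximation are closest to column $u$ in Euclidean distance.
3. For $i,j\notin U$, set
$$\hat\delta_U(i,j)=\max_{u\in U}\Big|\frac1{\rho m_1}\sum_{v\in S_u}(\tilde A_{vi}-\tilde A_{vj})\Big|.$$
4. For each node $i$, take $U=U_2$ if $i\in U_1$ and $U=U_1$ otherwise. For $p=1,2$, let $N_p(i)$ consist of the $m_2$ nodes of $V_p$ closest to $i$ in $\hat\delta_U$.
5. For all $i,j$, including $i=j$, return
$$\hat M_{ij}=\frac1{\rho m_2^2}\sum_{u\in N_1(i)}\ \sum_{v\in N_2(j)}\tilde A_{uv}.$$

Equal distances are resolved by node index. Each row of $\hat M$ is still on its own unknown scale, and the second algorithm aligns the scales. Let $\psi(u)=\max(Lu,u/L)$.

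**Algorithm 2 (Calibration by symmetry).** Given $\hat M$, minimize $\eta$ over real $\eta$ and symmetric matrices $\hat W$, subject to

$$\hat W_{ij}-\hat W_{ik}\le\psi(\hat M_{ij}-\hat M_{ik})+\eta\qquad\text{for all }i,j,k. \tag{4}$$

Return a minimizing $\hat W$.

This is a linear program with $n^3$ constraints. It is feasible, and the constraints with $j=k$ give $\eta\ge0$, so a minimizer exists. Both algorithms run in polynomial time, and neither needs to know $\mathcal X$ or $I$.

## 3 Theoretical properties

We measure error by the largest gap between two ties that the estimate fails to order correctly:

$$\mathcal L_I(\hat W)=\max\{W_{ij}-W_{kl}:\ W_{ij},W_{kl}\in I,\ \hat W_{ij}\le\hat W_{kl}\},$$

with $\max\emptyset=0$. This is an entrywise loss. Indeed, the nondecreasing function $g(v)=\max\{W_{ij}\in I:\hat W_{ij}\le v\}$ satisfies $|g(\hat W_{ij})-W_{ij}|\le\mathcal L_I(\hat W)$ whenever $W_{ij}\in I$. Our rates are expressed through

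$$\varepsilon_n=\Big(\frac{\log n}{D}\Big)^{1/2}+\Big(\frac{\log n}{nD}\Big)^{1/(2d+2)} .$$

The first term is the larger one exactly when $D\le n^{1/d}\log n$.

### 3.1 Consistency

We need the positions to cover the latent space, and distinct positions to have distinct connections.

**Assumption 1.** The positions are i.i.d. from a distribution $\mu$. For some $d\ge1$, every closed ball of radius $r\le1$ has $\mu$-measure at least $r^d/L$.

**Assumption 2.** For all $y\ne y'$ there is a closed ball of radius $1/L$ on which $W(\cdot,y)-W(\cdot,y')$ has constant sign and absolute value at least $\delta(y,y')/L$.

On a closed manifold or a convex body, Assumption 2 holds for some $L$ whenever $W$ is $C^1$ and $y\mapsto W(\cdot,y)$ is an embedding (Lemma 4). Passing to an equivalent kernel preserves it, with a larger $L$.

**Theorem 1 (Error of the calibrated estimator).** Assume (1)–(3) and Assumptions 1 and 2. There are constants $C_0,C,n_0$ depending only on $(d,L)$, and a choice of $q,m_1,m_2$ depending only on $(n,\rho,d,L)$, with the following property. If $n\ge n_0$ and $D\ge C_0\log n$, then with probability at least $1-n^{-1}$,

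$$\mathcal L_I(\hat W)\le C\,\omega_I(\varepsilon_n)\qquad\text{for all bands }I .$$

In particular, if $W$ is fixed and identifiable on $I$, and $D/\log n\to\infty$, then $\mathcal L_I(\hat W)\to0$ in probability.

Under these assumptions, one estimator is consistent on every identifiable band. On any other band, Proposition 1 gives ties whose order no amount of data can settle.

### 3.2 Rates in dimension two and higher

Theorem 1 is strongest when $\omega_I$ is linear. In this subsection $\mathcal X$ is a convex body or a closed manifold, meaning a compact connected smooth Riemannian manifold without boundary.

The *contour* of $y$ at strength $t$ is $\{x:W(x,y)=t\}$. Let $\mathcal X_t$ be the set of $y$ whose contour is crossed by another contour of the same strength. Precisely, $y\in\mathcal X_t$ if there are $y'\in\mathcal X$ and an interior point $x$ such that $W(x,y)=W(x,y')=t$ and the gradients $\nabla_xW(x,y)$, $\nabla_xW(x,y')$ are linearly independent. This is possible only in dimension at least two.

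**Theorem 2 (A dichotomy).** Let $W$ be $C^1$, and suppose that every tie of strength $t\in I$ has an endpoint in $\mathcal X_t$. Then either $W$ is not identifiable on $I$, or there is a constant $\ell$ with $\omega_I(\varepsilon)\le\ell\varepsilon$ for all $\varepsilon\ge 0$. The second alternative holds if, for each $t\in I$, some connected subset of $\mathcal X_t$ contains an endpoint of every tie of strength $t$.

The next result shows that crossing is typical. A set of kernels is *residual* if it contains a countable intersection of open dense sets in the $C^\infty$ topology. Put

$$t_-=\max_x\min_yW(x,y),\qquad t_+=\min_x\max_yW(x,y).$$

The interval $(t_-,t_+)$ consists of the strengths lying strictly inside every node's range. It can be empty when degrees are very heterogeneous.

**Theorem 3 (Generic kernels).** Let $\mathcal X$ be a closed manifold of dimension $d\ge2$. There is a residual set of smooth symmetric kernels, each of which satisfies (2) and Assumption 2 for some $L$ and has the following properties.

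1. For every band $I\subset(t_-,t_+)$, there is $\ell$ with $\omega_I(\varepsilon)\le\ell\varepsilon$.
2. For every band $I$ containing no critical value of $W$, either the same bound holds or $W$ is not identifiable on $I$.

Combining Theorems 1 and 3 gives the main rate.

**Corollary 1.** Let $W$ belong to the residual set of Theorem 3, and assume the conditions of Theorem 1. Let $I$ be a band inside $(t_-,t_+)$, or an identifiable band containing no critical value. Then, with probability at least $1-n^{-1}$,

$$\mathcal L_I(\hat W)\le C'\varepsilon_n ,$$

where $C'$ depends only on $(W,I,d,L)$.

### 3.3 Minimax optimality

Let $\mathcal X$ be the unit sphere in $\mathbb R^{d+1}$, $d\ge2$, with Euclidean distance and uniform $\mu$. Fix $L\ge16$ large enough for Assumption 1. Put $W_0(x,y)=\frac12+\frac14\langle x,y\rangle$ and $I=[\frac7{16},\frac9{16}]$. Let $\mathcal W$ be the class of symmetric kernels with values in $[0,1]$ that have $I$ as a band and satisfy (2), Assumption 2 and $\omega_I(\varepsilon)\le5\varepsilon$.

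**Theorem 4 (Lower bounds).** Suppose that the entries of $\tilde A$ are independent given the positions, and that $\log n\le D\le n$. There is $c=c(d)>0$ such that the following hold for all sufficiently large $n$.

1. If $F_i(t)=t$ for all $i$, then
$$\inf_{\hat W}\sup_{W\in\mathcal W}\mathbb P\big(\mathcal L_I(\hat W)\ge c\,\varepsilon_n\big)\ge\tfrac12 .$$
When $D\le n^{1/d}\log n$, this holds even if the kernel is known to be $W_0$.
2. If $W=W_0$ and the positions are known, then
$$\inf_{\hat P}\ \sup_{F_1,\dots,F_n}\mathbb P\Big(\max_{i\ne j}|\hat P_{ij}-\tilde P_{ij}|\ge c\rho\,(\log n/D)^{1/3}\Big)\ge\tfrac12 ,$$
where the supremum is over nomination functions allowed by (1) and (3).

By Theorem 1 and part 1, $\varepsilon_n$ is the minimax rate over $\mathcal W$ for $D\ge C_0\log n$, including the logarithmic factors. It is the same whether the nomination functions are known or unknown. For $D\le n^{1/d}\log n$, it is also the rate of an oracle that knows the kernel.

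Part 2 shows that in this sparse regime the underlying network can be estimated faster than $\tilde P$. The strengths of a node's ties depend only on its position, which is revealed by the nominations it receives. Its row of $\tilde P$ also depends on a whole function, about which only its own answers are informative.

## 4 Two standard network models

We first consider a latent distance model in the spirit of Hoff, Raftery and Handcock (2002). A smooth link with nonzero derivative can be absorbed into the $F_i$, so we take the kernel to be linear in squared distance.

**Proposition 2.** Let $\mathcal X$ be the unit ball of $\mathbb R^d$ and $W(x,y)=1-\|x-y\|^2/5$. Assumption 2 holds for some $L$.

1. If $d\ge2$, then $W$ is identifiable on its whole range, and $\omega_I(\varepsilon)=O(\varepsilon)$ on every band in the interior of that range.
2. If $d=1$, then $W$ is not identifiable on any band that meets the interior of its range.

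The second example returns to communities. In an assortative block model with unrestricted increasing nomination functions, two within-community strengths cannot be compared. Raising either one leaves the order in every row unchanged. Mixed memberships (Airoldi et al., 2008) restore comparability up to a threshold.

**Proposition 3.** Let $\mathcal X$ be the simplex of membership vectors over $K\ge3$ communities, and let $W(x,y)=\beta+(1-\beta)\langle x,y\rangle$ with $0\le\beta<1$. Assumption 2 holds for some $L$. Describe a band by its values of the overlap $\langle x,y\rangle$.

1. On every band inside $(0,\frac12)\setminus\{\frac13,\dots,\frac1K\}$, we have $\omega_I(\varepsilon)=O(\varepsilon)$.
2. $W$ is not identifiable on any band containing an overlap above $\frac12$.

Under Theorem 1, ties in the bands of part 1 are ranked across the whole network at rate $\varepsilon_n$. Ties in the cores of different communities cannot be placed on a common scale.

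## 5 Discussion

In a latent space of dimension at least two, symmetry can replace a parametric model for nominations. For generic kernels and strengths common to all nodes, it does so with no loss in rate.

Independence across dyads excludes surveys with a hard cap on the number of names. Condition (3) excludes nonrespondents and respondents who apply an exact threshold. The tuning parameters use $\rho$, $d$ and $L$, the constants are not optimized, and we have not studied the method numerically.

We prove optimality only when $\omega_I$ is linear. Near the extreme strengths chains can become long, and the best rate there is open. Extending the results to bounded degree, under an average loss, is another natural problem.

## Appendix A. Proofs

### A.1 Identifiability

The following lemma turns comparisons between adjacent ties into global ones.

**Lemma 1.** Let $\Lambda\ge1$ and $\varepsilon\ge0$. Suppose a function $G$ on ties satisfies

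$$G(e)-G(e')\le\max(\Lambda\Delta,\Delta/\Lambda)+\Lambda\varepsilon,\qquad \Delta=W(e)-W(e'), \tag{5}$$

for all adjacent $e,e'$. Then any two ties $e,e'$ with strengths $t\le t'$ in $I$ satisfy

$$G(e')-G(e)\ge(t'-t)/\Lambda-2\Lambda\,\omega_I(\varepsilon).$$

*Proof.* Summing (5) along chains shows that $G$ differs by at most $\Lambda\omega_I(\varepsilon)$ between ties of equal strength in $I$. Also, a step that raises $W$ by $u\ge0$ raises $G$ by at least $u/\Lambda-\Lambda\varepsilon$.

Write $e=\{x,y\}$, $e'=\{x',y'\}$ and $s=W(x,y')$. There are three cases.

- If $t\le s\le t'$, use the two steps through $\{x,y'\}$.
- If $s>t'$, connectedness of $\mathcal X$ gives a tie at $x$ of strength exactly $t'$. Step from $e$ to this tie, and compare it with $e'$ at equal strength.
- If $s<t$, there is a tie at $y'$ of strength $t$. Compare it with $e$ at equal strength, and step from it to $e'$.

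Since $\varepsilon\le\omega_I(\varepsilon)$, each case gives the claim. ∎

*Proof of Proposition 1.* Clearly 3 implies 2. For the converse, suppose the endpoints of $e$ and $e'$ can be matched within distance $r$. Moving one endpoint at a time gives

$$c_\varepsilon(e,e')\le2Lr+2\varepsilon. \tag{6}$$

The set of pairs of ties with equal strength in $I$ is compact, so it has a finite $r$-net for the maximum distance between matched endpoints. Under 2, each pair in the net is joined by a chain along which $W$ has total variation at most $r$. Let $\ell$ be the largest length of these chains. By (6), $\omega_I(\varepsilon)\le(1+4L)r+(\ell+4)\varepsilon$. Letting $\varepsilon\to0$ and then $r\to0$ proves 3.

An equivalent kernel $W'$ satisfies (5) with $\varepsilon=0$ and some $\Lambda$. Under 2, Lemma 1 shows that $W'$ preserves both equalities and strict inequalities between strengths in $I$. This proves 1.

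Finally, suppose that 2 fails, so that $c_0(e_0,e_1)>0$ for two ties of equal strength in $I$. Define the symmetric function $H(x,y)=c_0(e_0,\{x,y\})$. Appending a step to a chain gives

$$|H(x,y)-H(x,y')|\le|W(x,y)-W(x,y')| .$$

Hence $H(x,y)=\phi_x(W(x,y))$ for a 1-Lipschitz function $\phi_x$, which we extend by constants outside the range of $W(x,\cdot)$. The kernels $W^\pm=W\pm H/2$ are therefore equivalent to $W$. They satisfy $W^\pm(e_1)-W^\pm(e_0)=\pm c_0(e_0,e_1)/2$. So 1 fails, and the last assertion holds. ∎

### A.2 Estimation

We use the following known inequality, including its scalar case.

**Lemma 2 (Bernstein's inequality; Tropp, 2012, Theorem 1.6).** Let $Z_k$ be independent mean-zero $p\times p$ matrices with operator norm at most 1. Suppose that $\|\sum\mathbb EZ_kZ_k^T\|$ and $\|\sum\mathbb EZ_k^TZ_k\|$ are at most $\sigma^2$. Then

$$\mathbb P\Big(\Big\|\sum Z_k\Big\|\ge t\Big)\le2p\exp\Big(-\frac{t^2}{2\sigma^2+2t/3}\Big).$$

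In this subsection, $C$ denotes constants depending only on $(d,L)$. Set

$$a=\frac{2^{-d-1}}{L},\qquad b=\frac{(aL^{-d})^{1/2}}{L^{2}},\qquad \zeta=\frac{b}{7L^3},\qquad m_1=\Big\lfloor\frac{an'\zeta^d}2\Big\rfloor,\qquad m_2=\lceil an'\varepsilon_n^d\rceil .$$

The rank $q$ is a constant chosen below. We take $C_0$ and $n_0$ large enough that $\varepsilon_n\le1$.

**Lemma 3.** Let $\bar F_i=m_2^{-1}\sum_{u\in N_1(i)}F_u$. Under the conditions of Theorem 1, with probability at least $1-n^{-1}$, every point of $\mathcal X$ is within $\varepsilon_n$ of a node and

$$\max_{i,j}|\hat M_{ij}-\bar F_i(W_{ij})|\le C\varepsilon_n .$$

*Proof.* **Step 1: occupancy.** Let $s\le1$. By Assumption 1, a maximal set of points at mutual distances greater than $s$ has at most $L(2/s)^d$ elements. It is also an $s$-net.

Take $s=r/2$. Every ball of radius $r$ contains the ball of radius $s$ around some net point. Chernoff's bound for these smaller balls shows that

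$$\text{every ball of radius }r\text{ contains at least }an'r^d\text{ nodes of each of }U_1,U_2,V_1,V_2, \tag{7}$$

except with probability $4L(4/r)^d\exp(-an'r^d/4)$. Since $D\le n$, we have $n\varepsilon_n^d\ge n^{1/(d+1)}$. So (7) holds for $r\in\{1/L,\zeta,\varepsilon_n\}$ with probability at least $1-n^{-2}$. Condition on such positions.

**Step 2: reference groups.** Fix $U\in\{U_1,U_2\}$. Let $M=(F_u(W_{uv}))_{u,v\in U}$ and $Y=\tilde A_{UU}/\rho$, and let $\hat Y$ be the rank-$q$ truncation of $Y$. Write $|z|=\|z\|_2/\sqrt{n'}$. By (2), (3), Assumption 2 and (7),

$$b\,\delta(x_v,x_{v'})\le|M_{\cdot v}-M_{\cdot v'}|\le L^2\delta(x_v,x_{v'}). \tag{8}$$

Apply Lemma 2 with one summand for each dyad. For such a summand $Z$, both $ZZ^T$ and $Z^TZ$ are diagonal, so $\sigma^2=D$ is valid whatever the dependence within dyads. The diagonal of $M$ has norm at most 1. Therefore $\|Y-M\|\le Cn'\sqrt{\log n/D}$ with probability at least $1-n^{-2}$.

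For a constant $s\le 1$, put $q=\lceil L(2/s)^d\rceil$. Replacing each receiver position by the nearest point of an $s$-net gives a matrix $M'$ of rank at most $q$ with $\|M'-M\|_F\le L^2sn'$. Since $\|\hat Y-Y\|_F\le\|M'-Y\|_F$ and $\hat Y-M'$ has rank at most $2q$,

$$\|\hat Y-M\|_F^2-\|M'-M\|_F^2\le2\sqrt{2q}\,\|Y-M\|\,\big(\|\hat Y-M\|_F+\|M'-M\|_F\big).$$

It follows that $\|\hat Y-M\|_F/n'\le L^2s+C\sqrt{q/C_0}$.

Call $v$ *good* if $|\hat Y_{\cdot v}-M_{\cdot v}|\le\zeta$. Choose $s$ small and then $C_0$ large. Markov's inequality then shows that at most $m_1/(4L^4)$ nodes of $U$ are not good.

Let $z\in\mathcal X$. By (7), at least $m_1$ good nodes lie within $\zeta$ of $z$. Let $u$ be one of them. By (8), the estimated columns of all these nodes are within $4L^2\zeta$ of $\hat Y_{\cdot u}$. Hence the same is true of every member of $S_u$. A good $v\in S_u$ then has $|M_{\cdot v}-M_{\cdot u}|\le6L^2\zeta$, and so

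$$\delta(x_v,z)\le 6L^2\zeta/b+\zeta\le1/L .$$

Thus every ball of radius $1/L$ contains all but a fraction $1/(4L^4)$ of some group $S_u$.

**Step 3: distances.** Put $\Phi_u(y)=m_1^{-1}\sum_{v\in S_u}F_v(W(x_v,y))$. We claim that

$$\frac{\delta(y,y')}{2L^2}\le\max_{u\in U}|\Phi_u(y)-\Phi_u(y')|\le L^2\delta(y,y'). \tag{9}$$

The upper bound follows from (2) and (3). For the lower bound, take the ball of Assumption 2 and the group that Step 2 assigns to it. Every $F_v$ is increasing, so the members inside the ball contribute terms of the same sign, each of size at least $\delta(y,y')/L^2$. The other members contribute terms of size at most $L^2\delta(y,y')$. The average therefore has size at least $(\frac34-\frac14)\delta(y,y')/L^2$.

The groups depend only on dyads inside $U$. Conditionally on these dyads, Lemma 2 and a union bound give

$$\max_{u\in U,\ j\notin U}\Big|\frac1{\rho m_1}\sum_{v\in S_u}\tilde A_{vj}-\Phi_u(x_j)\Big|\le C\sqrt{\frac{\log n}D}$$

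with probability at least $1-n^{-2}$. By (9), for $i,j\notin U$,

$$\delta(x_i,x_j)/(2L^2)-C\varepsilon_n\le\hat\delta_U(i,j)\le L^2\delta(x_i,x_j)+C\varepsilon_n .$$

By (7), each $V_p$ has at least $m_2$ nodes within $\varepsilon_n$ of $x_i$. Hence every member of $N_p(i)$ is within $C\varepsilon_n$ of $x_i$.

**Step 4: averaging.** The sets $N_p(i)$ are determined by dyads that meet $U_1\cup U_2$. Condition on those dyads. The entries from $V_1$ to $V_2$ remain independent, with means given by (1). By Step 3, (2) and (3), the conditional mean of $\hat M_{ij}$ is within $C\varepsilon_n$ of $\bar F_i(W_{ij})$. Moreover,

$$\rho m_2^2\ge nD\varepsilon_n^{2d}/C\ge\log n/(C\varepsilon_n^2).$$

Lemma 2 and a union bound show that all $\hat M_{ij}$ are within $C\varepsilon_n$ of their conditional means, with probability at least $1-n^{-2}$. The total failure probability is at most $6n^{-2}\le n^{-1}$. ∎

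*Proof of Theorem 1.* Work on the event of Lemma 3. Each $\bar F_i$ satisfies (3), so for all $s,t$,

$$s-t\le\psi\big(\bar F_i(s)-\bar F_i(t)\big),\qquad\bar F_i(s)-\bar F_i(t)\le\psi(s-t).$$

The function $\psi$ is increasing and $L$-Lipschitz. By the first inequality, $(W_{ij})$ satisfies (4) with $\eta=C\varepsilon_n$, so the optimal $\eta$ is at most this value. By the second,

$$\hat W_{ij}-\hat W_{ik}\le\psi\big(\psi(W_{ij}-W_{ik})\big)+C\varepsilon_n\qquad\text{for all }i,j,k, \tag{10}$$

where $\psi(\psi(u))=\max(L^2u,u/L^2)$.

For each $x\in\mathcal X$, choose a node $\pi(x)$ within $\varepsilon_n$ of $x$, and set $G(\{x,y\})=\hat W_{\pi(x)\pi(y)}$. This is well defined because $\hat W$ is symmetric. By (2) and (10), $G$ satisfies (5) with $\varepsilon=\varepsilon_n$ and a constant $\Lambda=\Lambda(d,L)$. Applying (10) to one index at a time also gives $|\hat W_{ij}-G(\{x_i,x_j\})|\le C\varepsilon_n$.

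If $W_{ij}\ge W_{kl}$ are both in $I$, Lemma 1 now yields

$$\hat W_{ij}-\hat W_{kl}\ge(W_{ij}-W_{kl})/\Lambda-C\omega_I(\varepsilon_n).$$

This bounds $\mathcal L_I(\hat W)$ as stated. Consistency follows from Proposition 1. ∎

### A.3 Crossing contours and generic kernels

**Lemma 4.** Let $\mathcal X$ be a closed manifold or a convex body, and let $W$ be $C^1$. Suppose that $y\mapsto W(\cdot,y)$ is injective, and that no derivative of this map in a unit direction is the zero function. Then Assumption 2 holds for some $L$.

*Proof.* Consider the functions $(W(\cdot,y)-W(\cdot,y'))/\delta(y,y')$. Any sequence of them has a subsequence converging uniformly, either to a function of the same form or to a derivative in a unit direction. Their closure in $C(\mathcal X)$ is therefore compact and excludes zero. So they are equicontinuous and their sup norms are bounded below. A ball of fixed radius around a point of largest absolute value has the required property. ∎

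*Proof of Theorem 2.* Call a chain *flat* if all its ties have the same strength. Flat chains divide the ties of each strength into classes.

Let $y\in\mathcal X_t$, with $x$ and $y'$ as in the definition of $\mathcal X_t$. By the implicit function theorem, there are open neighborhoods $O$ of $y$ and $T$ of $t$ with the following property. For every $z\in O$ and $s\in T$, some $x_z\in\mathcal X$ satisfies $W(x_z,z)=W(x_z,y')=s$. Two ties $\{w,z\}$ and $\{z',w'\}$ of the same strength $s\in T$, with $z,z'\in O$, are then joined by the flat chain

$$\{w,z\},\ \{z,x_z\},\ \{x_z,y'\},\ \{y',x_{z'}\},\ \{x_{z'},z'\},\ \{z',w'\}. \tag{11}$$

The ties with an endpoint in $O$ and strength in $T$ form an open set. By hypothesis, such sets cover the compact set of ties with strength in $I$. Choose a subcover of size $N$. At each strength in $I$, every class is then relatively open, and there are at most $N$ classes. In particular, each class is compact.

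Suppose there is only one class at every strength in $I$. By (11), a shortest flat chain contains at most six ties from each set of the subcover. Hence $\omega_I(\varepsilon)\le6N\varepsilon$.

Otherwise, some strength $s\in I$ has at least two classes. Let $E_1$ be the set of endpoints of one class and $E_2$ the set of endpoints of the others. These sets are compact and disjoint, so their distance is some $3r>0$. By compactness, there is $\eta>0$ such that any tie $e$ with $|W(e)-s|\le\eta$ has both endpoints within $r$ of $E_1$, or both within $r$ of $E_2$. Ties of these two kinds are never adjacent. A chain from the first class to another one must therefore leave $[s-\eta,s+\eta]$. So $\omega_I(0)\ge\eta$, and $W$ is not identifiable on $I$.

For the last assertion, (11) shows that the class of the ties of strength $t$ at $y$ is a locally constant function of $y\in\mathcal X_t$. It is constant on connected subsets, so the stated condition leaves only one class. ∎

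We need the following form of the multijet transversality theorem (Golubitsky and Guillemin, 1973, Chapter II, Theorem 4.13). The $k$-jet of $W$ at a point of $\mathcal X^2$ consists of that point and the derivatives of $W$ there up to order $k$.

**Lemma 5.** Let $\mathcal X$ be a closed manifold of dimension $d$. Consider $p$-tuples of $k$-jets at off-diagonal points of $\mathcal X^2$ that represent distinct ties. Let $\Sigma$ be a submanifold of this space of codimension greater than $2dp$. Then the smooth symmetric kernels whose jets avoid $\Sigma$ form a residual set.

The theorem is usually stated without symmetry. Its proof perturbs a function by cut-off polynomials near the $p$ points. These points and their mirror images are all distinct, so each perturbation can be mirrored and the same proof applies.

*Proof of Theorem 3.* **Step 1: Assumption 2.** The kernels satisfying Assumption 2 for some $L$ form an open set, since the assumption survives perturbations with small Lipschitz constant. To see that this set is dense, approximate a kernel in $C^\infty$ by $\phi(x)^TB\phi(y)$. Here $B$ is symmetric and $\phi$ is a finite vector of linearly independent smooth functions. Enlarge $\phi$ until it embeds $\mathcal X$, and perturb $B$ to be invertible. Lemma 4 then applies.

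**Step 2: three exceptional sets.** Use finitely many coordinate charts, with all orderings of their coordinates. In this proof, subscripts $x_1,x_2,y_1,y_2$ on $W$ denote partial derivatives. Define the vector fields and the function

$$\mathsf X=W_{x_1}\partial_{x_2}-W_{x_2}\partial_{x_1},\qquad \mathsf Y=W_{y_1}\partial_{y_2}-W_{y_2}\partial_{y_1},\qquad J=W_{x_1}\mathsf YW_{x_2}-W_{x_2}\mathsf YW_{x_1}.$$

Both fields preserve $W$. Up to sign, $J$ is the rotational curvature of Phong and Stein (1986) in these coordinates. We exclude three configurations.

- (a) An off-diagonal point where $W_{x_1}\ne0$ and $\mathsf X^kW_{y_1}=0$ for $k=0,\dots,2d$.
- (b) An off-diagonal point where $W_{x_1}W_{y_1}\ne0$ and $\mathsf X^kJ=0$ for $k=0,\dots,2d$.
- (c) A point $y$ and $d+2$ distinct critical points of $W(\cdot,y)$, all different from $y$, with the same value.

The expression $\mathsf X^kW_{y_1}$ has order $k+1$, and it contains $\partial_{x_2}^k\partial_{y_1}W$ with coefficient $W_{x_1}^k$. The expression $\mathsf X^kJ$ has order $k+2$, and it contains $\partial_{x_2}^{k+1}\partial_{y_2}W$ with coefficient $W_{x_1}^{k+1}W_{y_1}$. Both systems of equations are therefore triangular in these jet coordinates, with nonzero diagonal. Each defines a submanifold of codimension $2d+1$.

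For (c), take $p=d+2$ ties. Equal second endpoints impose $(p-1)d$ conditions, vanishing gradients impose $pd$, and equal values impose $p-1$. These conditions are independent, and their number is $2dp+1$. By Lemma 5, a residual set of kernels avoids (a)–(c). Fix such a kernel, also satisfying Step 1.

**Step 3: regular contours are crossed.** Suppose $W(x,y)=t$ and $\nabla_xW(x,y)\ne0$. We show that $y\in\mathcal X_t$.

Near $x$, the contour of $y$ has dimension $d-1\ge1$, so we may assume $x\ne y$. Order the coordinates so that $W_{x_1}\ne0$. A short integral curve of $\mathsf X$ through $(x,y)$ keeps $y$ and $W$ fixed, stays off the diagonal, and has $W_{x_1}\ne0$.

Since (a) is excluded, $W_{y_1}\ne0$ on some subarc. Since (b) is excluded, $J\ne0$ at some point $(x',y)$ of that subarc. There, $\mathsf Y(W_{x_2}/W_{x_1})=J/W_{x_1}^2\ne0$. Flowing briefly along $\mathsf Y$ gives a point $(x',y')$ with $W(x',y')=t$ and a different value of $W_{x_2}/W_{x_1}$. The two gradients at $x'$ are independent, so $y\in\mathcal X_t$.

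**Step 4: conclusion.** If $t\in(t_-,t_+)$, removing any contour of strength $t$ disconnects $\mathcal X$. A finite set cannot disconnect a manifold of dimension at least two, so every such contour is infinite. Since (c) is excluded, each contains a point with nonzero gradient. Step 3 gives $\mathcal X_t=\mathcal X$, which is connected, and Theorem 2 proves part 1.

If $t$ is not a critical value, each tie of strength $t$ has a nonzero gradient in one of its two arguments. By Step 3 and symmetry, it has an endpoint in $\mathcal X_t$. Theorem 2 proves part 2. ∎

### A.4 Lower bounds

We use Fano's inequality in the following form. Let $k$ be uniform on $\{1,\dots,N\}$ and independent of some side information. Given the side information, suppose the data have law $P_k$, and let $P_0$ be a reference law. If $\mathbb E\,\mathrm{KL}(P_k\|P_0)\le\kappa$ for every $k$, then any rule identifies $k$ with probability at most $(\kappa+\log2)/\log N$.

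For $w,w'\in[\frac15,\frac45]$, the divergence between Bernoulli laws with means $\rho w$ and $\rho w'$ is at most $7\rho(w-w')^2$. Also, by Step 1 of Lemma 3, for fixed $\alpha>0$ every ball of radius $\alpha\varepsilon_n$ contains at least three nodes, with probability tending to one.

*Proof of Theorem 4.* **Step 1: a family of kernels.** Let $h=(\log n/(nD))^{1/(2d+2)}$, so that $h\le n^{-1/(2d+2)}$. Fix a unit vector $b$ and unit vectors $a_1,\dots,a_N\perp b$ at mutual distances at least $3h$, with $N\ge1/h$. For $0\le\alpha\le1/32$, put

$$W_k(x,y)=W_0(x,y)+\alpha\phi_k(x,y)+\alpha\phi_k(y,x),\qquad\phi_k(x,y)=(h-\|x-a_k\|-\|y-b\|)_+ .$$

We check that $W_k\in\mathcal W$ for large $n$. Taking $\alpha=0$ then covers $W_0$. Condition (2) is clear. On the ball of radius $1/2$ around $(y-y')/\|y-y'\|$,

$$W_k(x,y)-W_k(x,y')\ge(\tfrac18-2\alpha)\|y-y'\|,$$

which gives Assumption 2.

Take two ties of strength $t\in I$, with endpoints $y$ and $y'$ respectively. Put $s=4t-2$, so that $|s|\le1/4$. Since $d\ge2$, some unit vector is orthogonal to both $y$ and $y'$. Choose $z$ within distance $1/2$ of that vector such that

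$$\|z-v\|>h\quad\text{and}\quad|\langle z,v\rangle-s|>h\qquad\text{for }v\in\{a_k,b\}.$$

This is possible because the excluded set has measure $O(h)$.

As $|\langle y,z\rangle|\le1/2$, the vector $s(y+z)/(1+\langle y,z\rangle)$ has norm less than one. Adding a component orthogonal to $y$ and $z$ gives a unit vector $w$ with $\langle w,y\rangle=\langle w,z\rangle=s$. Construct $w'$ from $y'$ and $z$ in the same way. By the choice of $z$, none of $w,z,w'$ is within $h$ of $a_k$ or $b$. The four ties along $y,w,z,w',y'$ are therefore unperturbed and have strength $t$. Hence $\omega_I(\varepsilon)\le5\varepsilon$.

**Step 2: part 1 when $D>n^{1/d}\log n$.** Here $h\ge\varepsilon_n/2$. Reveal the positions, and use the hypotheses $W_k$ with reference $W_0$. The expected divergence is at most $C\alpha^2nDh^{2d+2}=C\alpha^2\log n$, while $\log N\ge\log n/(2d+2)$.

With probability tending to one, there are nodes within $\alpha h/8$ of $b$ and of every $a_k$. Let $e_k$ be the tie between the nodes nearest to $a_k$ and $b$. Under $W_k$, all these ties have strength in $I$, and $e_k$ exceeds each of the others by at least $\alpha h/2$. An estimate with loss below $\alpha h/2$ therefore identifies $k$. For small fixed $\alpha>0$ and large $n$, Fano's inequality bounds the probability of such a loss by $1/2$.

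**Step 3: part 1 when $D\le n^{1/d}\log n$.** Take $W=W_0$, and now put $h=\varepsilon_n/8$. Then $h\le1/4$ and $Dh^2\le(\log n)/16$. Draw i.i.d. uniform points $x_i$. Independently for each $i$, draw $x_i'$ uniformly among the points at distance $h$ from $x_i$. Reveal all these points.

Under hypothesis $k\in\{1,\dots,n\}$, node $k$ is at $x_k'$ and every other node $i$ is at $x_i$. Under each hypothesis the true positions are i.i.d. uniform, as the model requires. The divergence from the law with no node moved is at most $2n\cdot7\rho(h/4)^2\le Dh^2$.

Fix $k\ne l$. Let $v=(x_k'-x_k)/h$, and let $z$ be the unit vector along $x_k+x_k'$. Then

$$\langle x_k,v\rangle=-h/2,\qquad\langle z,v\rangle=0,\qquad\langle x_k',v\rangle=h/2 .$$

On the occupancy event, choose nodes $i,j\notin\{k,l\}$ within $h/20$ of $z$ and $v$ respectively. Then $W_{kj}-W_{ij}\ge h/12$ under hypothesis $k$, and $W_{kj}-W_{ij}\le-h/12$ under hypothesis $l$. All these strengths lie in $I$. So an estimate has loss below $h/12$ under at most one hypothesis, and Fano's inequality completes part 1.

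**Step 4: part 2.** Put $h=\alpha(\log n/D)^{1/3}$. Under hypothesis $k$, let $F_k(t)=t+\frac12(h-|t-\frac12|)_+$, and let every other $F_i$ be the identity. All slopes lie in $[\frac12,\frac32]$.

For uniform $y$, the density of $W_0(x,y)$ is bounded above and below near $1/2$. The expected divergence from the undistorted model is therefore at most $CDh^3=C\alpha^3\log n$. Also, with probability at least $1-ne^{-nh/C}\to1$, every row $k$ has an entry $j\ne k$ with $|W_{kj}-\frac12|\le h/2$. On this event, the matrices $\tilde P$ of any two hypotheses differ by at least $\rho h/4$ in some entry. An estimate with error below $\rho h/8$ identifies $k$, and Fano's inequality applies for small $\alpha$. ∎

### A.5 The two examples

In both examples, Assumption 2 follows from Lemma 4.

*Proof of Proposition 2.* Let $d\ge2$, and let $t$ correspond to a distance $s\in(0,2)$. The set $Z=\{y\in\mathcal X:\|y\|>s-1\}$ is connected. It contains an endpoint of every tie of length $s$, since one endpoint has norm at least $s/2>s-1$.

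For $y\in Z$, there is an interior point $x$ at distance $s$ from $y$. If $\|y\|=1$, perturb $x$ so that it is not a multiple of $y$. In either case, $y$ can be moved slightly along the sphere of radius $s$ around $x$ without leaving $\mathcal X$. The new point $y'$ has $y'-x$ not parallel to $y-x$. So $Z\subset\mathcal X_t$, and Theorem 2 gives the linear bound on interior bands.

Two ties of length 0, or two of length 2, can be approximated by two ties of a common length in $(0,2)$. By (6), $c_0$ vanishes between them as well. Proposition 1 gives identifiability on the whole range.

For $d=1$, write $s=|x-y|$ and put $H(x,y)=s^3\cos(2\pi x/s)$, with $H(x,x)=0$. This function is symmetric, because $y=x\pm s$. For fixed $x$, its derivative with respect to $s^2$ is at most $3+\pi<7$ in absolute value. Summing along chains gives $c_0(e,e')\ge|H(e)-H(e')|/35$. For each $s\in(0,2)$, $H$ is not constant on the ties of length $s$. Hence $\omega_I(0)>0$. ∎

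*Proof of Proposition 3.* Let $t$ correspond to an overlap $s$ allowed in part 1, and put

$$Z=\{y\in\mathcal X:\min_ky_k<s<\max_ky_k\}.$$

If $s<1/K$, then $Z$ is the union of the convex sets $\{y_k<s\}$. If $s>1/K$, it is the union of the sets $\{y_k>s\}$. In each case the sets intersect pairwise, since $K\ge3$ and $s<1/2$. So $Z$ is connected.

Suppose $\langle x,y\rangle=s$ and neither point is in $Z$. Then the coordinates of both points are all at least $s$, or all at most $s$. This forces $y=s$ on the support of $x$, and $x=s$ on the support of $y$. So $1/s$ is the size of their common support, which is excluded. Thus $Z$ contains an endpoint of every tie of overlap $s$.

For $y\in Z$, the contour of $y$ meets the interior of the simplex in a set of dimension $K-2$. This set contains a point $x\in Z$. Indeed, if $y$ is not a vertex, any $x$ in it that is not identically $s$ on the support of $y$ will do, and the exceptions have dimension at most $K-3$. If $y$ is a vertex, say the first, take $x_1=s$, $x_2>s$ and the other coordinates small and positive.

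Since $x\in Z$, its contour contains some $y'\ne y$. Let $u$ be the barycenter of the simplex. The two gradients at $x$ are $(1-\beta)(y-u)$ and $(1-\beta)(y'-u)$. They are distinct and have the same nonzero inner product $(1-\beta)(s-1/K)$ with $x$, so they are independent. Hence $Z\subset\mathcal X_t$, and Theorem 2 proves part 1.

If $\langle x,y\rangle>1/2$, each point has a coordinate above $1/2$. It is the same coordinate, because $x_k,y_l>1/2$ with $k\ne l$ would give

$$\langle x,y\rangle\le x_k(1-y_l)+(1-x_k)y_l<1/2 .$$

This coordinate cannot change along a chain whose overlaps stay above $1/2$. Every overlap $s\in(1/2,1]$ occurs with each choice of the coordinate. So a band containing $s$ has $\omega_I(0)\ge(1-\beta)(s-1/2)>0$, and Proposition 1 proves part 2. ∎
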